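\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\sr}{sr}

\title{Streaming Kernel PCA Without the Feature Dimension:\\ Tight Space Bounds via Stable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
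\maketitle

\begin{abstract}
Kernel Principal Component Analysis (kernel PCA) finds nonlinear structure by running PCA in a feature space, whose dimension $m$ can be enormous. On streams in arbitrary order, known algorithms pay in space either for $m$ or for $\tr(K)/\lambda_1$, where $K$ is the kernel matrix. Both can be polynomial in the stream length $n$, even when $K$ has one dominant eigenvalue.

We show that neither cost is needed, and that the space is governed by the stable rank $s=\|K\|_F^2/\lambda_1^2$. For every kernel on $b$-bit points, if the spectral ratio $R=\lambda_1/\lambda_2$ is at least $C\log n\cdot\log(s\log n)$, then one pass and $\wt O(sb^2/\epsilon^2)$ bits give the top principal component with error $\epsilon+O(\log^2(s\log n)/R)$. For some kernel, $\Omega(sb^2/\epsilon^2)$ bits are necessary, even when $R=\Omega(b/\epsilon)$. With no assumption on the spectral ratio or the stable rank, the space needed to approximate the whole feature covariance $\Sigma$ to spectral error $\epsilon\|\Sigma\|_F$ is $\wt\Theta(b^2/\epsilon^4)$.

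These are bounds on space. Our algorithms use exponential time for decoding.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) summarizes a data set by the directions in which it varies most. Kernel PCA does the same after sending each point $x$ to a feature vector $\phi(x)\in\R^m$. For data $x_1,\dots,x_n$, the covariance and the kernel matrix are
\begin{align*}
\Sigma:=\frac1n\sum_{t=1}^n\phi(x_t)\phi(x_t)^\top,\qquad K_{t,t'}:=\ip{\phi(x_t),\phi(x_{t'})}.
\end{align*}
The basic task is to find the top unit eigenvector $v^*$ of $\Sigma$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $K$, and $R:=\lambda_1/\lambda_2$ for the spectral ratio.

In the streaming setting the points arrive once, in an arbitrary order. A point is short: if it has $d$ coordinates of $w$ bits each, it takes $b=dw$ bits. Its feature vector may be exponentially longer. Deng, Song, Wang and Zhang~\cite{dswz23} asked whether kernel PCA can be solved in small space, and studied Oja's rule under a polylogarithmic spectral ratio. Their main theorem states a bound of $O(d)$. However, their algorithm stores a vector in $\R^m$, and their conclusion gives the bound as $O(m)$.

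Sampling and random features avoid $m$, but pay for the effective rank $r:=\tr(K)/\lambda_1$. This can be far larger than the \emph{stable rank}
\begin{align*}
\sr(K):=\|K\|_F^2/\lambda_1^2\le r\le\min\{m,n\}.
\end{align*}
For example, $K=I+n^{-1/2}\mathbf 1\mathbf 1^\top$ has $R>\sqrt n$ and $\sr(K)<2$, while $m\ge n$ and $r=\Theta(\sqrt n)$. Here a unit vector in the span of $k$ of the feature vectors has squared correlation at most $k\lambda_1/n$ with $v^*$. So every method that outputs a combination of stored data points must store $\Omega(\sqrt n)$ of them. This leads to the question
\begin{center}
{\it How much space does streaming kernel PCA need, for an arbitrary kernel?}
\end{center}
We answer it up to logarithmic factors when the spectral ratio is polylogarithmic or larger. The space is linear in the stable rank and quadratic in the length of one point.

\subsection{Related Work}

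\paragraph{Streaming PCA.}
Most analyses of Oja's rule~\cite{o82} assume independent samples. Price and Xun~\cite{px24} treat arbitrary orders in $\R^d$. They obtain error $O((\log d)/R)$ in $\wt O(d)$ space when $R\ge C\log n\log d$. The paper~\cite{dswz23} carries this type of analysis to feature space. These two works are the closest to ours. We take from them the principle that growth of the iterate certifies its direction, and the use of dyadic intervals.

\paragraph{Kernel Approximation.}
For shift-invariant kernels, Ghashami, Perry and Phillips~\cite{gpp16} approximate $K$ to spectral error $\epsilon n=\epsilon\tr(K)$ with $\wt O(d/\epsilon^2+1/\epsilon^3)$ words. Ullah, Mianjy, Marinov and Arora~\cite{umma18} combine random features with Oja's rule for independent samples. Ridge leverage sampling~\cite{clv16} and oblivious kernel sketches~\cite{akk20} pay for $\tr(K(K+\lambda I)^{-1})$, which is at least $r/2$ for $\lambda\le\lambda_1$. Musco and Woodruff~\cite{mw17} overcome the $\sqrt n$ gap between trace and Frobenius guarantees in a different model, with adaptive access to the entries of $K$. We know of no published one-pass bound for general kernels that depends on the stable rank in place of $r$ or $m$.

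\paragraph{Streaming Algorithms.}
When the features are orthonormal, our problem is to find an $\ell_2$ heavy hitter, and CountSketch~\cite{ccf02} uses $\wt O(\sr(K))$ counters. Theorem~\ref{thm:cov} extends the CountSketch guarantee to all kernels. Independent sketches between the factors of a matrix power were used to estimate Schatten norms in~\cite{lnw14}, and with several passes and less space in~\cite{bck18}. Our first algorithm runs such a chain in one pass.

\subsection{Our Result}

Space means the number of bits carried from one point to the next, including the random seed. The notation $\wt O$ hides factors polylogarithmic in $n,b,s,1/\epsilon$, and nothing that depends on $m$. Section~\ref{sec:preli} gives the model in full.

\begin{theorem}[Informal version of Theorems~\ref{thm:main_formal} and~\ref{thm:lower}]\label{thm:main}
Let $\phi$ be any feature map on $b$-bit points. Suppose that $\sr(K)\le s$ and $R\ge C\log n\cdot\log(s\log n)$. There is a one-pass algorithm that uses $\wt O(sb^2/\epsilon^2)$ bits and, with probability $0.9$, outputs a unit vector $u$ with
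\begin{align*}
1-\ip{u,v^*}^2\le\epsilon+O(\log^2(s\log n)/R).
\end{align*}
For some feature map, error $\epsilon$ requires $\Omega(sb^2/\epsilon^2)$ bits, even if $R\ge b/(75\epsilon)$ and $n\le(sb/\epsilon^2)^2$.
\end{theorem}

If $\log(sb/\epsilon)\le c\sqrt b$ for a small constant $c$, the hard streams satisfy the hypothesis of the upper bound, and its second error term is at most $\epsilon$. So the bound is tight in $s$, $b$ and $\epsilon$ simultaneously. Taking $b=d$, $s=d^{10}$ and $\epsilon=0.01$ also shows that the $O(d)$ bound stated in~\cite[Theorem 1.1]{dswz23} cannot be achieved by any algorithm.

Our second result needs no spectral ratio and covers all principal components at once.

\begin{theorem}[Informal version of Theorems~\ref{thm:cov_formal} and~\ref{thm:lower}]\label{thm:cov}
For every feature map on $b$-bit points, one pass and $\wt O(b^2/\epsilon^4)$ bits give a matrix $\wh\Sigma$ with $\|\wh\Sigma-\Sigma\|\le\epsilon\|\Sigma\|_F$, with probability $0.9$. For some feature map, $\Omega(b^2/\epsilon^4)$ bits are necessary.
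\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:preli} fixes the model and the tools. Section~\ref{sec:rule} defines the update rule and proves its properties. Section~\ref{sec:result} proves the main result and both lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Technique Overview}\label{sec:tech}

\subsection{Sketching Oja's Rule}
Suppose we project the features to $T$ dimensions and run Oja's rule. The projection raises the small eigenvalues to about $\tr(K)/T$, so the spectral ratio is lost unless $T\gtrsim r$. We instead expand Oja's product $\prod_t(I+\eta\phi(x_t)\phi(x_t)^\top)\omega$ in powers of the learning rate $\eta$. We keep the first $L$ coefficients separately, each under its own independent projection. The error passed from one level to the next then has mean zero, and its variance is controlled by $\|K\|_F^2/T$. No learning rate is needed.

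\subsection{Some Level Grows}
Without projections, moving up one level multiplies by the lower triangular part of $K$. This matrix is far from normal, so its eigenvalues say little about its first few powers. But its symmetric part is positive semidefinite, and this alone forces its $L$-th power to have norm at least $(\lambda_1/2L)^L$. By anti-concentration, the projections cost only a constant factor per level. Directions orthogonal to $v^*$ cannot support this growth. So the fastest growing level holds the sketch of a vector nearly parallel to $v^*$.

\subsection{Decoding the Sketch}
It remains to recover a vector in $\R^m$ from a short sketch. We show that the possible answers, over all data sets of stable rank at most $s$, have a net of size $\exp(\wt O(sb^2/\epsilon^2))$. Maurey's sampling argument~\cite{p81} does not give this, because a small sample is far from $v^*$ in norm. A small sample does, however, predict $\ip{v^*,\phi(x)}$ for every possible point $x$. We prove that two valid answers with the same table of predictions are close. The table is inspired by the argument of Babai and Kimmel~\cite{bk97} for simultaneous messages.

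\subsection{Removing the Spectral Ratio}
For Theorem~\ref{thm:cov}, a coarse sketch finds heavy directions as they appear, in the manner of the online PCA of Karnin and Liberty~\cite{kl15}. Finer sketches track the action of the covariance on those directions. Large eigenvalues are few and need many bits each, while small ones are many and need fewer. Every scale costs $\wt O(b^2/\epsilon^4)$.

\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
We write $\phi_t:=\phi(x_t)$, and let $\Phi$ have rows $\phi_t^\top$. Thus $K=\Phi\Phi^\top$ and $A:=\Phi^\top\Phi=n\Sigma$. Let $P:=I-v^*(v^*)^\top$ and $h:=1+\lceil\log_2n\rceil$. For a matrix $B$, $\|B\|$ is the spectral norm, and $\tril(B)$ is the lower triangular part including the diagonal. The sine of the angle between two lines is written $\sin(y,z)$, and it satisfies the triangle inequality.

For $B\succeq0$, let $\|y\|_B:=(y^\top By)^{1/2}$ and
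\begin{align*}
\cE(B):=\{z:|\ip{z,y}|\le\|y\|_B\text{ for all }y\}.
\end{align*}
If $B=U^\top U$, then $\cE(B)=\{U^\top g:\|g\|_2\le1\}$.

\begin{definition}[Model]
Points belong to a set $\cX$ with $|\cX|\le2^b$, where $b\ge 1$ is an integer. The algorithm may depend on $\phi:\cX\to\R^m$ and on $n,s,\epsilon$. The stream is arbitrary but fixed in advance. Computation between points is unrestricted, and the output is a function of the final memory state. To bound the length of the stored numbers, and for no other purpose, we assume $\|\phi(x)\|_2\le1$ and $\lambda_1\ge1/n$.
\end{definition}

Infinite-dimensional feature spaces are included, since $\phi(\cX)$ spans a finite-dimensional subspace.

\subsection{Basic Probability Tools}

A \emph{Gaussian sketch} is a $T\times m$ matrix with independent ${\cal N}(0,1/T)$ entries.

\begin{fact}\label{fac:prob}
We use the following known facts.
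\begin{itemize}
\item Part 1. With probability $1-2e^{-\Omega(T)}$, a Gaussian sketch preserves all norms in a fixed subspace of dimension at most $2$ within a factor $1\pm0.1$.
\item Part 2. For a Gaussian sketch $S$ and a fixed $B$, the variable $\ip{B,S^\top S-I}$ has mean $0$ and variance at most $2\|B\|_F^2/T$.
\item Part 3 (median of means). Let $X$ have variance at most $\sigma^2$. Take $N$ independent averages, each of $\lceil4/a^2\rceil$ independent copies of $X$. Their median is within $a\sigma$ of $\E X$ with probability at least $1-e^{-N/8}$.
\item Part 4 (\cite{cw01}). A nonzero polynomial $X$ of degree at most $2$ in independent Gaussians satisfies $\Pr[|X|\le a(\E X^2)^{1/2}]=O(\sqrt a)$ for all $a>0$. Hence $\E|X|^{-1/4}\le C_1(\E X^2)^{-1/8}$ for an absolute constant $C_1\ge1$.
\end{itemize}
\end{fact}

\begin{lemma}[Newman's argument~\cite{n91}]\label{lem:newman}
Free access to a random string can be replaced by a stored seed of $O(\log(2nb))$ bits, at the cost of $0.01$ in failure probability.
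\end{lemma}
\begin{proof}
There are at most $2^{bn}$ streams. Draw $O(bn)$ random strings. By Hoeffding's inequality and a union bound, for some draw the failure frequency on every stream exceeds its failure probability by at most $0.01$. Fix this draw and store a random index into it.
\end{proof}

\subsection{Basic Algebra Tools}

\begin{fact}\label{fac:tril}
For $B\in\R^{n\times n}$, we have $\|\tril(B)\|\le h\|B\|$.
\end{fact}
\begin{proof}
Halve the index set recursively. This writes $\tril(B)$ as a sum of $h$ matrices, each made of blocks of $B$ with disjoint rows and disjoint columns.
\end{proof}

The next lemma is an inequality of Landau--Kolmogorov type. Such inequalities are classical for these operators, see for example~\cite{k71}.

\begin{lemma}\label{lem:power}
If $B+B^\top\succeq0$ and $\|g\|_2=1$, then $\|B^Lg\|_2\ge(\|Bg\|_2/L)^L$ for every integer $L\ge1$.
\end{lemma}
\begin{proof}
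We may assume $Bg\ne0$, and scale $B$ so that $\|Bg\|_2=L$. For every $y$ we have $\|(I+B)y\|_2^2\ge\|y\|_2^2+\|By\|_2^2$. So $N:=(I+B)^{-1}$ and $Q:=BN$ have norm at most $1$. Iterating the identity $B=Q+BQ$ gives
\begin{align*}
B=Q+Q^2+\dots+Q^{L-1}+N^{L-1}B^L.
\end{align*}
Applying this to $g$ gives $L\le(L-1)+\|B^Lg\|_2$.
\end{proof}

\section{Definitions and Properties of the Update Rule}\label{sec:rule}

Let $s\ge2$ and $\epsilon\in(0,1)$, and let $C_0$ be a large absolute constant. We set
\begin{gather*}
L:=\lceil C_0\log(hs)\rceil,\qquad\Gamma:=1000h\sqrt s,\qquad\eta:=\epsilon/(100\sqrt s),\\
T:=\lceil C_0(L^3h^2s/\epsilon+\log(nL|\Net_\eta|))\rceil,
\end{gather*}
where $\Net_\eta$ is the finite set given by Lemma~\ref{lem:net}.

\begin{algorithm}[!ht]\caption{Streaming kernel PCA}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\omega\sim{\cal N}(0,I_m)$ and Gaussian sketches $S_1,\dots,S_L\in\R^{T\times m}$, all independent
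\State $y^j\gets0$ and $\wh y^j\gets0$ in $\R^T$, for $j\in[L]$
\For{$t=1\to n$}
  \State Receive $x_t$, and set $g\gets\ip{\phi_t,\omega}$
  \For{$j=1\to L$}
    \State $y^j\gets y^j+g\cdot S_j\phi_t$
    \State $g\gets\ip{S_j\phi_t,y^j}$
    \State {\bf if} $\|y^j\|_2>\|\wh y^j\|_2$ {\bf then} $\wh y^j\gets y^j$
  \EndFor
\EndFor
\State $H\gets\Gamma\|\wh y^1\|_2$
\State $k\gets\arg\max_{2\le j\le L}(\|\wh y^j\|_2/H)^{1/(j-1)}$
\State $w\gets\arg\min_{w\in\Net_\eta\setminus\{0\}}\min_{a\in\R}\|\wh y^k-aS_kw\|_2$
\State \Return $u=w/\|w\|_2$
\end{algorithmic}
\end{algorithm}

Multiplying $\phi$ by $c>0$ multiplies $y^j$ by $c^{2j}$ and does not change the output. So, until we discuss rounding, we use exact arithmetic and normalize
\begin{align*}
\lambda_1=1,\qquad\|PAP\|=1/R,\qquad\|K\|_F^2\le s.
\end{align*}

\subsection{Definitions of Paths}

A \emph{dyadic interval} is a subset of $[n]$ of the form $\{a2^i+1,\dots,(a+1)2^i\}$. There are at most $h$ possible lengths, and every prefix $[t]$ is a disjoint union of at most $h$ dyadic intervals. Sums over $J$ range over dyadic intervals. Since intervals of equal length are disjoint,
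\begin{align}\label{eq:blocks}
\sum_J\sum_{i,i'\in J}K_{i,i'}^2\le hs.
\end{align}

\begin{definition}
A \emph{path} is a sequence $z=(z_1,\dots,z_n)$ in $\R^m$. Set $z_0:=0$, and $z_J:=z_{t'}-z_t$ for $J=\{t+1,\dots,t'\}$. We define
\begin{align*}
M(z):=\max_t\|z_t\|_2,\qquad G(z):=\Big(\sum_t\ip{\phi_t,z_t}^2\Big)^{1/2},\qquad V(z):=\Big(h\sum_J\|z_J\|_2^2\Big)^{1/2}.
\end{align*}
The linear operator $\cD$ on paths is given by $(\cD z)_t:=\sum_{i\le t}\ip{\phi_i,z_i}\phi_i$.
\end{definition}

\begin{definition}[Update rule]\label{def:rule}
Let $z^1_t:=\sum_{i\le t}\ip{\phi_i,\omega}\phi_i$. For $1\le j<L$, let
\begin{align*}
z^{j+1}:=\cD z^j+e^j,\qquad\text{where}\quad e^j_t:=\sum_{i\le t}\ip{\phi_i,(S_j^\top S_j-I)z^j_i}\phi_i.
\end{align*}
\end{definition}

By induction, Algorithm~\ref{alg:main} holds $y^j=S_jz^j_t$ after step $t$. The path $z^j$ depends only on $\omega,S_1,\dots,S_{j-1}$, so it is independent of $S_j$.

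\subsection{Properties Implied by the Update Rule}

\begin{claim}\label{cla:prop}
Let $z$ and $e$ be any paths, and let $z':=\cD z+e$.
\begin{itemize}
\item Property 1. $M(z)\le V(z)$ and $G(z)\le V(z)$.
\item Property 2. $\|Pz'_t\|_2\le G(z)/\sqrt R+V(e)$ for every $t$.
\item Property 3. $G(z')\le M(z')+(h/R)G(z)+V(e)$.
\item Property 4. For the paths of Definition~\ref{def:rule}, $\E[V(e^j)^2\mid z^j]\le(2h^2s/T)M(z^j)^2$.
\end{itemize}
\end{claim}

\begin{proof}
{\bf Proof of Property 1.} Each $z_t$ is a sum of at most $h$ increments $z_J$. By Cauchy--Schwarz, $\|z_t\|_2^2\le h\sum_J\|z_J\|_2^2$ and $\ip{\phi_t,z_t}^2\le h\sum_J\ip{\phi_t,z_J}^2$. Sum the second inequality over $t$ and use $\|A\|=1$.

{\bf Proof of Property 2.} Let $g_i:=\ip{\phi_i,z_i}$, so that $\|g\|_2=G(z)$. We have $Pz'_t=\sum_{i\le t}g_iP\phi_i+Pe_t$. Now use $\|P\Phi^\top\|=R^{-1/2}$ and Property 1.

{\bf Proof of Property 3.} Splitting $z'_t$ along $v^*$ and its complement gives
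\begin{align*}
\ip{\phi_t,z'_t}=\ip{\phi_t,v^*}\ip{v^*,z'_t}+(\tril(\Phi P\Phi^\top)g)_t+\ip{\phi_t,Pe_t}.
\end{align*}
View the three terms as vectors indexed by $t$. The first has norm at most $M(z')$, since $\|\Phi v^*\|_2=1$. The second has norm at most $(h/R)G(z)$, by Fact~\ref{fac:tril}. The third has norm $G(Pe)\le V(Pe)\le V(e)$.

{\bf Proof of Property 4.} Coordinate $a$ of $e^j_J$ equals $\ip{B_a,S_j^\top S_j-I}$, where $B_a:=\sum_{i\in J}(\phi_i)_a\,\phi_i(z^j_i)^\top$. Hence
\begin{align*}
\E[\|e^j_J\|_2^2\mid z^j]\le\frac2T\sum_a\|B_a\|_F^2=\frac2T\sum_{i,i'\in J}K_{i,i'}^2\ip{z^j_i,z^j_{i'}}\le\frac2TM(z^j)^2\sum_{i,i'\in J}K_{i,i'}^2,
\end{align*}
where the first step follows from Part 2 of Fact~\ref{fac:prob}, the second step expands the norms, and the last step follows from $K_{i,i'}^2\ge0$. Summing over $J$ with Eq.~\eqref{eq:blocks} completes the proof.
\end{proof}

\subsection{Lower Bound on the Growth}

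\begin{lemma}\label{lem:growth}
Let $c_0:=C_1^{-4}/4$, and suppose $R\ge8hL$. There is a level $j_0\in\{2,\dots,L\}$ such that, with probability at least $0.99$,
\begin{align*}
M(z^{j_0})\ge10^{-9}\cdot2^L\cdot(c_0/L)^{j_0}.
\end{align*}
\end{lemma}

\begin{proof}
We first remove all randomness. Let $p^0$ be the constant path $v^*$, and let $p^j:=\cD^jp^0$. Let $B:=\tril(K)$ and $g:=\Phi v^*$, which is a top unit eigenvector of $K$. Then $\ip{\phi_t,p^j_t}=(B^jg)_t$. We have $B+B^\top\succeq K\succeq0$, and so $\|Bg\|_2\ge g^\top Bg\ge1/2$. Lemma~\ref{lem:power} gives $G(p^L)\ge(2L)^{-L}$.

Let $\rho:=1/(4L)$, so that $h/R\le\rho/2$. Then
\begin{align*}
2^L\le\frac{G(p^L)}{\rho^L}\le\sum_{j=1}^L2^{j-L}\frac{M(p^j)}{\rho^j}+2^{-L}G(p^0)\le2\max_{j\in[L]}\frac{M(p^j)}{\rho^j}+1,
\end{align*}
where the second step iterates Property 3 with $e=0$, and the last step follows from $G(p^0)=1$. So some $j_0$ has $M(p^{j_0})\ge2^{L-2}\rho^{j_0}$. Since $M(p^1)\le1<2^{L-2}\rho$, we have $j_0\ge2$.

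We now restore the randomness one level at a time. Choose a time $t_0$ and a unit vector $w_0$ so that the linear functional $f(z):=\ip{w_0,z_{t_0}}$ satisfies $f(p^{j_0})=M(p^{j_0})$. Define
\begin{align*}
X_0:=f(p^{j_0}),\qquad X_j:=f(\cD^{j_0-j}z^j)\quad\text{for }j\in[j_0].
\end{align*}
The variable $X_1$ is linear in $\omega$ and equals $X_0$ at $\omega=v^*$. So $\E X_1^2\ge X_0^2$. For $j\ge1$, condition on $\omega,S_1,\dots,S_{j-1}$. Then $X_{j+1}$ is a quadratic polynomial in the entries of $S_j$ with mean $X_j$, so its second moment is at least $X_j^2$. Applying Part 4 of Fact~\ref{fac:prob} $j_0$ times gives
\begin{align*}
\E|X_{j_0}|^{-1/4}\le C_1^{j_0}X_0^{-1/4}.
\end{align*}
By Markov's inequality, $|X_{j_0}|\ge10^{-8}C_1^{-4j_0}X_0$ with probability at least $0.99$. The lemma follows from $M(z^{j_0})\ge|X_{j_0}|$.
\end{proof}

\section{Our Kernel PCA Result}\label{sec:result}

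\subsection{The Possible Answers Have a Small Net}

Let $\cC:=\{\sum_{x\in\cX}w_x\phi(x)\phi(x)^\top:w_x\ge0\}$ be the cone of all weighted covariances. The following lemma assumes no bound on the trace or the rank. It is proved in Appendix~\ref{sec:net}.

\begin{lemma}[Covering lemma]\label{lem:net}
For every $\eta\in(0,1]$ there is a set $\Net_\eta\subset\R^m$, depending only on $\phi$ and $\eta$, with
\begin{align*}
\log|\Net_\eta|=O(b(b+\log(1/\eta))/\eta^2)
\end{align*}
and the following property. For every $B\in\cC$ with $\|B\|_F\le1$ and every $z\in\cE(B)$, some $y\in\Net_\eta$ satisfies $\|z-y\|_2^2\le\eta$ and $\|z-y\|_B\le\eta$.
\end{lemma}

\subsection{The Guarantee of the Final Output}

\begin{theorem}\label{thm:output}
Suppose $\sr(K)\le s$ and $R\ge2hL/c_0$. With probability at least $0.95$, Algorithm~\ref{alg:main} in exact arithmetic outputs $u$ with
\begin{align*}
\sin(u,v^*)\le\frac{80L}{c_0\sqrt R}+0.65\sqrt\epsilon.
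\end{align*}
\end{theorem}

\begin{proof}
Let $\delta:=(200Lh^2s/T)^{1/2}$. For large $C_0$ we have $\delta\le c_0\sqrt\epsilon/(80L)$. Each of the following five events has probability at least $0.99$, and we assume that all of them hold.
\begin{enumerate}
\item $V(z^1)\le10h\sqrt s$. This follows from $\E\|z^1_J\|_2^2=\sum_{i,i'\in J}K_{i,i'}^2$, Eq.~\eqref{eq:blocks} and Markov's inequality.
\item $M(z^1)\ge1/100$. This follows from $\ip{v^*,z^1_n}=\ip{v^*,\omega}\sim{\cal N}(0,1)$.
\item $V(e^j)\le\delta M(z^j)$ for all $j$. This follows from Property 4, Markov's inequality and a union bound.
\item The conclusion of Lemma~\ref{lem:growth} holds.
\item For all $j$, $t$ and $w\in\Net_\eta$, the sketch $S_j$ preserves norms within $1\pm0.1$ on $\mathrm{span}(z^j_t,w)$ and on $\mathrm{span}(\phi_t)$. This follows from Part 1 of Fact~\ref{fac:prob}, since $S_j$ is independent of $z^j$.
\end{enumerate}
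By the last event, $M(z^j)/2\le\|\wh y^j\|_2\le2M(z^j)$ for all $j$.

{\bf The selected level grows fast.} Let $\mu:=(\|\wh y^k\|_2/H)^{1/(k-1)}$. Then
\begin{align*}
\mu^{j_0-1}\ge\frac{\|\wh y^{j_0}\|_2}H\ge\frac{M(z^{j_0})}{4\Gamma M(z^1)}\ge\frac{10^{-9}\cdot2^L(c_0/L)^{j_0}}{40\Gamma h\sqrt s}\ge(c_0/L)^{j_0-1},
\end{align*}
where the first step follows from the choice of $k$, the third step follows from events 1 and 4 and Property 1, and the last step follows from the choice of $L$. So $\mu\ge c_0/L$. In particular, $h/R\le\mu/2$ and $\delta\le\mu$.

{\bf Growth implies correctness.} By the choice of $k$, we have $M(z^j)\le2H\mu^{j-1}$ for all $j\in[L]$. We claim that $G(z^j)\le8H\mu^{j-1}$. For $j=1$, events 1 and 2 give $G(z^1)\le10h\sqrt s\le\Gamma M(z^1)\le2H$. For the inductive step, Property 3 and event 3 give
\begin{align*}
G(z^{j+1})\le2H\mu^j+(\mu/2)\cdot8H\mu^{j-1}+\mu\cdot2H\mu^{j-1}=8H\mu^j.
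\end{align*}
The stored vector is $\wh y^k=S_kz$, where $z=z^k_t$ for some $t$. It satisfies $\|z\|_2\ge H\mu^{k-1}/2$. Property 2 gives $\|Pz\|_2\le(8/\sqrt R+2\delta)H\mu^{k-2}$. Therefore
\begin{align}\label{eq:sin}
\sin(z,v^*)\le\frac{16/\sqrt R+4\delta}\mu\le\frac{16L}{c_0\sqrt R}+\frac{\sqrt\epsilon}{20}.
\end{align}

{\bf Decoding.} The matrix $A/\sqrt s$ lies in $\cC$ and has Frobenius norm at most $1$, and $s^{-1/4}v^*\in\cE(A/\sqrt s)$. By Lemma~\ref{lem:net}, some nonzero $w^*\in\Net_\eta$ has $\sin^2(w^*,v^*)\le\eta\sqrt s=\epsilon/100$. By event 5 and the choice of $w$, the distance from $z$ to the line through $w$ is at most $4$ times its distance to the line through $w^*$. Thus
\begin{align*}
\sin(u,v^*)\le\sin(z,v^*)+4\sin(z,w^*)\le5\sin(z,v^*)+0.4\sqrt\epsilon.
\end{align*}
Combining this with Eq.~\eqref{eq:sin} completes the proof.
\end{proof}

\subsection{Main Result}

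\begin{theorem}[Formal version of Theorem~\ref{thm:main}, upper bound]\label{thm:main_formal}
There is an absolute constant $C$ such that the following holds for every $\phi$, $n$, $s\ge2$ and $\epsilon\in(0,1)$. There is a one-pass algorithm with $\wt O(sb^2/\epsilon^2)$ bits of space that, on every stream with $\sr(K)\le s$ and $R\ge Ch\log(hs)$, outputs a unit vector $u$ such that
\begin{align*}
\Pr[\,1-\ip{u,v^*}^2\le\epsilon+C\log^2(hs)/R\,]\ge0.9.
\end{align*}
\end{theorem}

\begin{proof}
Squaring the bound of Theorem~\ref{thm:output} gives error at most $0.85\epsilon+O(L^2/R)$. The algorithm stores $2LT$ numbers, and $T=\wt O(sb^2/\epsilon^2)$ by Lemma~\ref{lem:net}.

To count bits, we return to the original scale, where $\|\phi_t\|_2\le1$ and $\lambda_1\ge1/n$. Event 5 gives $\|S_j\phi_t\|_2\le2$. With probability $0.99$ we also have $\sum_t\ip{\phi_t,\omega}^2\le100n$. Then every stored number has magnitude at most $(20n)^{L+1}$, and we abort if this fails.

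We round each coordinate to a multiple of $\nu$ after each update. If $\beta_j$ is the largest resulting error in the vector $y^j$, then $\beta_j\le n(\nu\sqrt T+4\beta_{j-1})$ with $\beta_0=0$. So $\beta_j\le\nu\sqrt T(5n)^L$. The proof of Theorem~\ref{thm:output} compares stored vectors only with $M(z^1)$, $M(z^{j_0})$ and the numbers $H\mu^{j-1}$. In the original scale, its lower bounds on all of these are at least $10^{-9}(c_0/(nL))^L$.

Hence $\log(1/\nu)=O(L\log(nLT/\epsilon))$ makes all errors smaller than these quantities by a factor $\epsilon/1000$. The proof used only a factor $2$ where event 5 gives $1\pm0.1$, so its norm inequalities still hold, and the decoding step loses at most $0.02\sqrt\epsilon$ in the sine. Finally, we apply Lemma~\ref{lem:newman}.
\end{proof}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $b\ge2$, $s\ge2$ and $\epsilon\in(0,0.01]$. Consider one-pass algorithms that succeed with probability at least $2/3$, even with free randomness.
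\begin{itemize}
\item Part 1. If $sb/\epsilon^2\le2^{b/4}$, there is a unit-norm feature map on $b$-bit points for which achieving $1-\ip{u,v^*}^2\le\epsilon$ takes $\Omega(sb^2/\epsilon^2)$ bits. This holds on streams with $\sr(K)\le s$, $R\ge b/(75\epsilon)$ and $n\le(sb/\epsilon^2)^2$.
\item Part 2. If $b/\epsilon^4\le2^{b/4}$, there is such a feature map for which achieving $\|\wh\Sigma-\Sigma\|\le\epsilon\|\Sigma\|_F$ takes $\Omega(b^2/\epsilon^4)$ bits, with $n\le(b/\epsilon^4)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
For Part 1, let $\delta:=5\sqrt\epsilon$. For Part 2, let $\delta:=5\epsilon$ and $s:=2$. In both cases $\delta\le1/2$. Let $q:=\lfloor b/2\rfloor$ and $N:=(s-1)q/\delta^4$, and choose a prime $p\in[N/2,N]$. Then $q\le p\le2^{b/4}$, so $\cX:=\mathbb F_p^2\times\{\pm1\}^q$ has at most $2^b$ points.

Take orthonormal vectors $e_0$ and $e_{i,a}$, for $i\in[q]$ and $a\in\mathbb F_p$. Define
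\begin{align*}
\phi(\alpha,\beta,\sigma):=e_0+\delta\xi,\qquad\xi:=\sqrt{p/q}\,\sum_{i=1}^q\sigma_i\,e_{i,\alpha i+\beta}.
\end{align*}
All features have the same norm, so normalizing them changes neither task.

For $c\in\{\pm1\}^{[q]\times\mathbb F_p}$, the stream contains one point for each pair $(\alpha,\beta)$, with $\sigma_i=c_{i,\alpha i+\beta}$. Thus $n=p^2$. For a uniformly random point of this stream, $\E\xi$ is the unit vector $\bar c:=c/\sqrt{pq}$. The values $\alpha i+\beta$ are uniform and pairwise independent. So the covariance $Q$ of $\xi$ is block diagonal in $i$, and $Q\preceq I/q$. Also, $\ip{\xi,\bar c}=1$ for every point of the stream, so $Q\bar c=0$. Since
\begin{align*}
\Sigma=(e_0+\delta\bar c)(e_0+\delta\bar c)^\top+\delta^2Q,
\end{align*}
the top eigenvector is parallel to $e_0+\delta\bar c$, with eigenvalue $1+\delta^2$. The other $pq$ eigenvalues are at most $\delta^2/q$. Hence $\sr(K)\le1+p\delta^4/q\le s$ and $R\ge q/\delta^2$. In Part 1 this gives $R\ge b/(75\epsilon)$.

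By the Gilbert--Varshamov bound, there are $2^{\Omega(pq)}$ vectors $c$ with $\ip{\bar c,\bar c'}\le1/2$ for all distinct pairs. We show that no output is correct for two of them.

In Part 1, the cosine between the two top eigenvectors is $(1+\delta^2\ip{\bar c,\bar c'})/(1+\delta^2)$, which lies in $[0,1-\delta^2/4]$. So their sine is at least $\delta/2>2\sqrt\epsilon$. In Part 2, we have $\|(\Sigma-\Sigma')e_0\|_2=\delta\|\bar c-\bar c'\|_2\ge5\epsilon$, while each matrix has Frobenius norm at most $\sqrt2(1+\delta^2)<2$.

Fix the randomness so that the algorithm succeeds on $2/3$ of these streams. They lead to distinct memory states. So the space is $\Omega(pq)=\Omega(sb^2/\delta^4)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, the worst-case space of two forms of streaming kernel PCA for arbitrary kernels. Neither bound involves the feature dimension.

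Two questions remain. First, we search a net of exponential size, and Lemma~\ref{lem:newman} is not constructive. It would be useful to have efficient versions for specific kernels. Second, we do not know the exact dependence on $s$ at constant spectral ratio. For every $R\ge2$, Theorem~\ref{thm:cov} with accuracy $\sqrt{\epsilon/s}/4$ and the Davis--Kahan theorem give error $\epsilon$ in $\wt O(s^2b^2/\epsilon^2)$ bits. This is a factor $s$ above our lower bound.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{sec:net} proves the covering lemma. Appendix~\ref{sec:cov} proves the upper bound of Theorem~\ref{thm:cov}.

\section{Proof of the Covering Lemma}\label{sec:net}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Deleting zero features and rescaling the others does not change $\cC$. So we assume $\|\phi(x)\|_2=1$ for all $x$. Let $\gamma:=\eta/16$ and $\rho:=\eta2^{-b}/4$.

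{\bf The net.} An \emph{atom} is either $0$ or a vector $a\phi(x)$, where $x\in\cX$ and $|a|\in[\rho,2/\rho]$ is an integer power of two. Take $8b+1$ groups of $\lceil8/\gamma^2\rceil$ atoms, and let $\bar\xi_i$ be the average of group $i$. The resulting \emph{table} is the function
\begin{align*}
f(x):=\mathrm{median}_i\,\ip{\bar\xi_i,\phi(x)},\qquad x\in\cX.
\end{align*}
The logarithm of the number of tables is $O(b(b+\log(1/\eta))/\eta^2)$.

We say that a pair $(z,B)$ \emph{fits} $f$ if $B\in\cC$, $\|B\|_F\le1$, $z\in\cE(B)$, and
\begin{align*}
|f(x)-\ip{z,\phi(x)}|\le\gamma\|\phi(x)\|_B\quad\text{for all }x\in\cX.
\end{align*}
For each table that some pair fits, we choose one such pair and put its vector into $\Net_\eta$.

{\bf Two pairs that fit one table are close.} Suppose $(z,B)$ and $(z',B')$ fit $f$, and let $w_x,w'_x$ be the weights of $B,B'$. For every $x$ we have $\ip{z-z',\phi(x)}^2\le2\gamma^2\|\phi(x)\|_{B+B'}^2$. Multiplying by $w_x+w'_x$ and summing over $x$ gives
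\begin{align}\label{eq:weak}
\|z-z'\|_{B+B'}^2\le2\gamma^2\|B+B'\|_F^2\le8\gamma^2.
\end{align}
Therefore
\begin{align}\label{eq:strong}
\|z-z'\|_2^2=\ip{z,z-z'}-\ip{z',z-z'}\le\|z-z'\|_B+\|z-z'\|_{B'}\le4\gamma,
\end{align}
where the second step follows from $z\in\cE(B)$ and $z'\in\cE(B')$, and the last step follows from Eq.~\eqref{eq:weak}.

{\bf Every pair nearly fits a table.} Let $B=\sum_xw_x\phi(x)\phi(x)^\top$ with $\|B\|_F\le1$, so that $w_x\le1$. Write $z\in\cE(B)$ as $z=\sum_x\sqrt{w_x}g_x\phi(x)$ with $\|g\|_2\le1$. Set $g_x$ to zero whenever $\sqrt{w_x}|g_x|<\rho$. The resulting vector $z_0\in\cE(B)$ has $\|z-z_0\|_B\le\|z-z_0\|_2\le\eta/4$.

For each $x$ with $g_x\ne0$, let $a_x$ have the sign of $g_x$, with $|a_x|$ the power of two in $[\sqrt{w_x}/|g_x|,\,2\sqrt{w_x}/|g_x|)$. Then $a_x\phi(x)$ is an atom. Let $\xi$ equal this atom with probability $\sqrt{w_x}g_x/a_x\le g_x^2$, and equal $0$ with the remaining probability. We have
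\begin{align*}
\E\xi=z_0,\qquad\E\xi\xi^\top=\sum_x\sqrt{w_x}g_xa_x\,\phi(x)\phi(x)^\top\preceq2B.
\end{align*}
Form a table $f$ from independent copies of $\xi$. By Part 3 of Fact~\ref{fac:prob}, the fitting inequality for $(z_0,B)$ fails at a given $x$ with probability less than $2^{-b}$. So $(z_0,B)$ fits some table.

Let $y$ be the net point of that table. Eq.~\eqref{eq:weak} gives $\|z-y\|_B\le\eta/4+\sqrt8\gamma\le\eta$. Eq.~\eqref{eq:strong} gives $\|z-y\|_2\le\eta/4+2\sqrt\gamma\le\sqrt\eta$.
\end{proof}

\section{Kernel PCA Without a Spectral Ratio}\label{sec:cov}

\subsection{More Algebra Tools}

\begin{lemma}\label{lem:compare}
Let $B,B'\in\cC$ have Frobenius norm at most $1/2$. If $|y^\top(B-B')y|\le2\eta\|y\|_2^2$ for all $y\in\Net_\eta$, then $B\preceq2B'+54\eta I$.
\end{lemma}

\begin{proof}
Let $U:=B+B'$ and $\Delta:=B-B'$. Let $\kappa$ be the top eigenvalue of $\Delta-U/3=\frac23(B-2B')$, with unit eigenvector $w$. Suppose for contradiction that $\kappa>36\eta$.

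Since $-2U\preceq\Delta-U/3\preceq2U$, we have $\kappa|\ip{w,y}|\le2\|w\|_U\|y\|_U$ for all $y$. So $z:=\kappa w/(2\|w\|_U)$ lies in $\cE(U)$, and $\|z\|_U=\kappa/2$. Let $y$ be its net point from Lemma~\ref{lem:net}. Then
\begin{align*}
\kappa\|z\|_2^2+\kappa^2/12
=&~z^\top\Delta z\\
\le&~y^\top\Delta y+\|z-y\|_U(2\|z\|_U+\|z-y\|_U)\\
\le&~4\eta\|z\|_2^2+\eta\kappa+5\eta^2,
\end{align*}
where the second step follows from $-U\preceq\Delta\preceq U$, and the last step follows from $\|z-y\|_U\le\eta$ and $\|y\|_2^2\le2\|z\|_2^2+2\eta$. This is impossible for $\kappa>36\eta$.
\end{proof}

We write $\Phi_{[a,c]}$ for rows $a,\dots,c$ of $\Phi$, and $A_t:=\sum_{i\le t}\phi_i\phi_i^\top$.

\begin{lemma}\label{lem:online}
Let $\Pi_1\preceq\dots\preceq\Pi_n$ be orthogonal projections with $\|\Phi_{[1,t]}(I-\Pi_t)\|\le\sigma$ for all $t$. Then the matrix with rows $\phi_t^\top(I-\Pi_t)$ has norm at most $h\sigma$.
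\end{lemma}

\begin{proof}
Let $N_{[a,c]}$ have rows $\phi_t^\top(\Pi_c-\Pi_t)$ for $a\le t\le c$. It is zero when $a=c$. Otherwise, split the interval at its midpoint $i$. Then $N_{[a,c]}$ is obtained by stacking $N_{[a,i]}$ on $N_{[i+1,c]}$, and adding $\Phi_{[a,i]}(\Pi_c-\Pi_i)$ to the upper block.

The two stacked blocks have orthogonal row spaces, so the norm of the stack is the larger of their norms. The added term has norm at most $\sigma$. By induction, $\|N_{[1,n]}\|\le(h-1)\sigma$. Adding $\Phi(I-\Pi_n)$ completes the proof.
\end{proof}

\subsection{The Algorithm and Its Analysis}

\begin{theorem}[Formal version of Theorem~\ref{thm:cov}, upper bound]\label{thm:cov_formal}
For every $\phi$, $n$ and $\epsilon\in(0,1)$, there is a one-pass algorithm with $\wt O(b^2/\epsilon^4)$ bits of space that outputs a symmetric matrix $\wh A$ such that $\Pr[\|\wh A-A\|\le\epsilon\|A\|_F]\ge0.9$.
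\end{theorem}

\begin{proof}
We have $\|A\|_F\in[1/n,n]$. We run one copy of the procedure below for each of $O(h)$ guesses of this norm, all powers of two. A copy stops if it cannot perform a step or exceeds its space bound. If $X$ is an $m\times m$ standard Gaussian matrix, then $\ip{X,A}\sim{\cal N}(0,\|A\|_F^2)$. So $O(1)$ such counters let us select a suitable copy at the end, with probability $0.99$. After rescaling, we may thus assume $1/16\le\|A\|_F\le1/2$.

Let $\gamma=2^{-\ell}$, with $\ell$ chosen at the end. In this proof, let $\eta:=\gamma/216$ and $\tau_l:=2^{-l}$ for $0\le l\le\ell$.

{\bf Step 1. A coarse sketch.} Following~\cite{ams99}, we maintain counters $\ip{X,A_t}$ for independent standard Gaussian matrices $X$. The variable $\ip{X,A_t}\cdot y^\top Xy$ has mean $y^\top A_ty$ and variance at most $\|y\|_2^4$. By Part 3 of Fact~\ref{fac:prob},
\begin{align*}
O(\eta^{-2}\log(2n|\Net_\eta|))=\wt O(b^2/\gamma^4)
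\end{align*}
counters estimate $y^\top A_ty$ within $\eta\|y\|_2^2/2$, for all $t$ and all $y\in\Net_\eta$, with probability $0.99$.

At time $t$, let $B_t\in\cC$ be any matrix with $\|B_t\|_F\le1/2$ that agrees with all these estimates within $\eta\|y\|_2^2$. One exists, namely $A_t$. By Lemma~\ref{lem:compare},
\begin{align}\label{eq:coarse}
A_t\preceq2B_t+(\gamma/4)I,\qquad B_t\preceq2A_t+(\gamma/4)I.
\end{align}

{\bf Step 2. Heavy subspaces.} For each $l$ we maintain a list of points of $\Net_\eta$, initially empty. Let $W_l$ be its span, and let $Q$ be the projection onto $W_l^\perp$. After reading $x_t$, we repeat the following while $\|QB_tQ\|>\tau_l$: append a net point $y$ for which $w:=Qy/\|Qy\|_2$ satisfies $w^\top B_tw\ge\tau_l/2$.

Such a point exists. Let $\kappa>\tau_l$ be the top eigenvalue of $QB_tQ$, with unit eigenvector $g$. Then $z:=B_tg/\sqrt\kappa$ lies in $\cE(B_t)$, and $\|Qz\|_2^2=\kappa$. Its net point $y$ has $\|Qz-Qy\|_2^2\le\eta<\kappa$. So $Qy\ne0$, and
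\begin{align*}
w^\top B_tw\ge\ip{w,z}^2=\ip{w,Qz}^2\ge\kappa-\eta\ge\tau_l/2.
\end{align*}
The successive vectors $w$ at level $l$ are orthonormal, and Eq.~\eqref{eq:coarse} gives $w^\top Aw\ge\tau_l/8$ for each. Since $\|A\|_F\le1/2$, there are at most $16/\tau_l^2$ of them. So all lists, with their order of insertion, take $\wt O(b^2/\gamma^4)$ bits.

Let $\Pi_{l,t}$ project onto $W_l$ at the end of step $t$, and let $E_l$ have rows $\phi_t^\top(I-\Pi_{l,t})$. By Eq.~\eqref{eq:coarse}, $\|\Phi_{[1,t]}(I-\Pi_{l,t})\|^2\le3\tau_l$. Lemma~\ref{lem:online} then gives $\|E_l\|\le h\sqrt{3\tau_l}$. The list at level $0$ stays empty, so $E_0=\Phi$.

For $l\in[\ell]$, define $D_l:=E_{l-1}-E_l$ and $Y_l:=\Phi^\top D_l$. Let $Z:=\sum_lD_l=\Phi-E_\ell$. Expanding $E_\ell^\top E_\ell$ gives
\begin{align}\label{eq:split}
A=\sum_{l=1}^\ell(Y_l+Y_l^\top)-Z^\top Z+E_\ell^\top E_\ell.
\end{align}
The last term has norm at most $3h^2\gamma$. Row $t$ of $Z$ is known at time $t$ and lies in the current $W_\ell$. So we can maintain $Z^\top Z$ with $O(\gamma^{-4})$ numbers, in an orthonormal basis that is extended as $W_\ell$ grows.

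{\bf Step 3. Fine sketches.} Row $t$ of $D_l$ is known at time $t$ and lies in the current $U_l:=W_{l-1}+W_l$. We have $\dim U_l\le20/\tau_l^2$ and $\|D_l\|\le\sigma_l:=5h\sqrt{\tau_l}$. Let $\eta_l:=\gamma^2/\tau_l$. We take an independent Gaussian sketch $S_l$ with $O(\log|\Net_{\eta_l}|+\tau_l^{-2}+\log\ell)$ rows, and maintain $S_lY_l$ in a growing orthonormal basis of $U_l$. This takes
\begin{align*}
\wt O(b^2\tau_l^2/\gamma^4+\tau_l^{-2})\cdot20/\tau_l^2=\wt O(b^2/\gamma^4)
\end{align*}
numbers.

At the end, take a $1/2$-net of the unit sphere of $U_l$ with at most $5^{\dim U_l}$ points. For each of its points $a$, we have $Y_la/\sigma_l\in\cE(A)$. By Lemma~\ref{lem:net}, $Y_la$ is within $\sigma_l\sqrt{\eta_l}=5h\gamma$ of the set $\sigma_l\Net_{\eta_l}$.

Step 2 does not use $S_l$. So with probability $0.99$, for every $l$, the sketch $S_l$ preserves within a factor $2$ the distances from all these vectors $Y_la$ to all points of $\sigma_l\Net_{\eta_l}$. Let $y_a$ be the point of this set whose sketch is closest to $S_lY_la$. Then $\|y_a-Y_la\|_2\le20h\gamma$.

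Let $\wh Y_l$ be any matrix that vanishes on $U_l^\perp$ and has $\|\wh Y_la-y_a\|_2\le21h\gamma$ for all $a$. One exists, namely $Y_l$. Since the points $a$ form a $1/2$-net, $\|\wh Y_l-Y_l\|\le84h\gamma$.

{\bf Step 4. Output.} We return $\wh A:=\sum_l(\wh Y_l+\wh Y_l^\top)-Z^\top Z$. By Eq.~\eqref{eq:split},
\begin{align*}
\|\wh A-A\|\le(168\ell h+3h^2)\gamma.
\end{align*}
Choose the least $\ell\ge1$ for which this is at most $\epsilon/16$. Then $1/\gamma=\wt O(1/\epsilon)$.

By Gaussian tail bounds, with probability $0.99$ all increments, and all multipliers $y^\top Xy/\|y\|_2^2$ in Step 1, are bounded by a polynomial in $nb/\epsilon$. We round the increments to inverse polynomial precision, which Steps 1 and 3 leave room for. Each number then has $O(\log(2nb/\epsilon))$ bits. Lemma~\ref{lem:newman} completes the proof.
\end{proof}

\begin{thebibliography}{UMMA18}

\bibitem[AKK$^+$20]{akk20} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.

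\bibitem[AMS99]{ams99} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.

\bibitem[BCK$^+$18]{bck18} V.~Braverman, S.~Chestnut, R.~Krauthgamer, Y.~Li, D.~Woodruff and L.~Yang. Matrix norms in data streams: faster, multi-pass and row-order. In \emph{ICML}, 2018.

\bibitem[BK97]{bk97} L.~Babai and P.~Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. In \emph{CCC}, 1997.

\bibitem[CCF02]{ccf02} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[CLV16]{clv16} D.~Calandriello, A.~Lazaric and M.~Valko. Analysis of Nystr\"om method with sequential ridge leverage score sampling. In \emph{UAI}, 2016.

\bibitem[CW01]{cw01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.

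\bibitem[DSWZ23]{dswz23} Y.~Deng, Z.~Song, Z.~Wang and H.~Zhang. Streaming kernel PCA algorithm with small space. arXiv preprint, March 2023.

\bibitem[GPP16]{gpp16} M.~Ghashami, D.~Perry and J.~Phillips. Streaming kernel principal component analysis. In \emph{AISTATS}, 2016. arXiv:1512.05059.

\bibitem[Kat71]{k71} T.~Kato. On an inequality of Hardy, Littlewood, and P\'olya. \emph{Adv. Math.}, 1971.

\bibitem[KL15]{kl15} Z.~Karnin and E.~Liberty. Online PCA with spectral bounds. In \emph{COLT}, 2015.

\bibitem[LNW14]{lnw14} Y.~Li, H.~Nguyen and D.~Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.

\bibitem[MW17]{mw17} C.~Musco and D.~Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In \emph{FOCS}, 2017. arXiv:1704.03371.

\bibitem[New91]{n91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 1991.

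\bibitem[Oja82]{o82} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 1982.

\bibitem[Pis81]{p81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem[PX24]{px24} E.~Price and Z.~Xun. Spectral guarantees for adversarial streaming PCA. In \emph{FOCS}, 2024. arXiv:2408.10332.

\bibitem[UMMA18]{umma18} E.~Ullah, P.~Mianjy, T.~Marinov and R.~Arora. Streaming kernel PCA with $\tilde O(\sqrt n)$ random features. In \emph{NeurIPS}, 2018. arXiv:1808.00934.

\end{thebibliography}

\end{document}
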